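# Duality for Quadratic Programs in Paired Spaces without a Primal Solution

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction

The duality theorem for quadratic programs is due to W. S. Dorn [5] in finite dimensions, and A. Murakami [15] extended it to paired spaces. Murakami's theorem assumes that the primal program has a solution. Here we drop this assumption and give necessary and sufficient conditions for duality to persist.

Let $X,Y$ and $Z,W$ be two separated pairs of real linear spaces, with both pairings written $\langle\ ,\ \rangle$. We write $w(X,Y)$ and $s(X,Y)$ for the weak and Mackey topologies. Let $P\subset X$ and $Q\subset Z$ be weakly closed convex cones with dual cones $P^+$ and $Q^+$, and let $y_0\in Y$, $z_0\in Z$. Let $A:X\to Z$ and $M:X\to Y$ be weakly continuous linear maps, $M$ being always symmetric and positive semidefinite. The primal program is

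$$\text{Minimize } f(x)=\langle x,Mx\rangle+\langle x,y_0\rangle\quad\text{subject to } x\in C=\{x\in P;\ Ax-z_0\in Q\},$$

and its dual in the sense of Dorn is

$$\text{Maximize } g(u,w)=-\langle u,Mu\rangle+\langle z_0,w\rangle\quad\text{subject to } u\in X,\ w\in Q^+,\ y_0-A^*w+2Mu\in P^+ .$$

We assume $C\ne\emptyset$. The two values are denoted by $\alpha$ and $\beta$, with $\beta=-\infty$ if the dual is infeasible. One always has $\alpha\ge\beta$. We say that *strong duality* holds if $\alpha=\beta$ and the dual has a solution. Put

$$G=\{(A^*w+y,\ r-\langle z_0,w\rangle);\ y\in P^+,\ w\in Q^+,\ r\ge0\}.$$

Closedness of $G$ always refers to $w(Y\times\mathbb R,X\times\mathbb R)$. Theorem 1 of [15] gives strong duality when $G$ is closed and the primal program is solvable.

Closedness conditions of this type have since been studied thoroughly for the Lagrange dual, by R. I. Boţ and G. Wanka [4], Boţ, S.-M. Grad and Wanka [3], D. H. Fang, C. Li and K. F. Ng [6] and others. For that dual, with a continuous convex objective, no primal solution is needed. See also P. D. Khanh, V. V. H. Khoa and T. H. Mo [10] for linear programs, and L. McLinden [14] for a treatment of quadratic programs by conjugate duality.

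For Dorn's dual, however, closedness is not enough. In $X=Y=P=\ell^2$, minimize $\sum x_k^2/k^2$ subject to $\sum x_k/k^2\ge1$. The cone $G$ is finitely generated, hence closed, and $\alpha\ge6/\pi^2$ by the Schwarz inequality. The dual constraint says that $2u_k=w$ for all $k$. Thus $u=0$, $w=0$ and $\beta=0$.

Call a subset of $X$ *slim* if no $s(X,Y)$-continuous linear map from $X$ into $\ell^2$ carries it onto a dense set. Our main results are the following.

1. Let $X$ be a Banach space, $Y$ its dual and $G$ closed. For a given $M$, we have $\alpha=\beta$ for every $y_0$ if and only if $\langle x,Mx\rangle^{1/2}\le\gamma(1+\|Mx\|)$ on $C$ for some constant $\gamma$. There is a corresponding criterion in Fréchet spaces (Theorem 2).
2. In arbitrary paired spaces with $G$ closed, $\alpha=\beta$ for every $s(X,Y)$-continuous convex quadratic objective if and only if $C$ is slim. We also determine the sets $C$ for which no such objective has a finite positive gap (Theorem 3).
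3. If $X$ is a reflexive Banach space and $Y$ its dual, strong duality holds for all $M$ and $y_0$ with $\alpha$ finite if and only if $G$ is closed and $C$ is slim. In a general Banach space a weak compactness condition has to be added (Theorem 4).

I have not found these criteria in the literature. The related question of which convex sets make the *primal* infimum attained was studied in finite dimensions by J. E. Martínez-Legaz, D. Noll and W. Sosa [13].

In § 3 we obtain pointwise necessary and sufficient conditions for a class of continuous programs in $L^2$. We also show by an example that Theorem 3 of [15] needs an additional hypothesis.

## § 2. Duality theorems without a primal solution

We start from the linear theory. Put $h(y)=\inf\{\langle x,y\rangle;\ x\in C\}$. K. S. Kretschmer [11] proved the following.

**THEOREM.** *If $G$ is closed and $h(y)$ is finite, then some $w\in Q^+$ satisfies $y-A^*w\in P^+$ and $\langle z_0,w\rangle=h(y)$.*

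Let $H$ be the Hilbert space obtained by completing $X/\ker M$ with respect to $\langle x,Mx\rangle^{1/2}$. Denote its inner product by $(\ |\ )$, its norm by $|\ |$, and the canonical map by $J:X\to H$. Thus $J(X)$ is dense and $(Jx|Ju)=\langle x,Mu\rangle$.

We call $M$ *regular* if $J$ is $s(X,Y)$-continuous, that is, if $f$ is $s(X,Y)$-continuous. Equivalently, for each $\eta\in H$ there is $J^*\eta\in Y$ with $\langle x,J^*\eta\rangle=(Jx|\eta)$ for all $x$. If $L:X\to\ell^2$ is linear and $s(X,Y)$-continuous, then $M=L^*L$ is regular, and we may take $H=\overline{L(X)}$ and $J=L$.

Define a concave function on $H$ by

$$\varphi(\eta)=\inf_{x\in C}\{\langle x,y_0\rangle+2(Jx|\eta)\}-|\eta|^2=\inf_{x\in C}\{f(x)-|Jx-\eta|^2\}.$$

If $(u,w)$ is dual feasible and $x\in C$, then $\langle x,y_0+2Mu\rangle\ge\langle Ax,w\rangle\ge\langle z_0,w\rangle$. Hence

$$g(u,w)\le h(y_0+2Mu)-\langle u,Mu\rangle=\varphi(Ju). \tag{1}$$

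If $G$ is closed and $\varphi(Ju)$ is finite, Kretschmer's theorem provides a $w$ such that $(u,w)$ is feasible and equality holds in (1). This is the linearization used in [5] and [15]. In particular, for closed $G$,

$$\beta=\sup\{\varphi(Ju);\ u\in X\}. \tag{2}$$

The first lemma is the familiar parallelogram argument for minimum energy problems.

**LEMMA 1.** *Let $\alpha$ be finite. There is $\xi\in H$ such that $Jx_k\to\xi$ for every minimizing sequence $\{x_k\}$ in $C$. Moreover $\varphi(\xi)=\alpha$, and $\varphi(\eta)\le\alpha-|\eta-\xi|^2$ for all $\eta\in H$.*

**PROOF.** For $x,x'\in C$ and $0<t<1$,

$$\alpha\le f((1-t)x+tx')=(1-t)f(x)+tf(x')-t(1-t)|Jx-Jx'|^2 .$$

The case $t=1/2$ shows that $\{Jx_k\}$ is a Cauchy sequence whose limit $\xi$ does not depend on the minimizing sequence. Put $x=x_k$, let $k\to\infty$, divide by $t$ and let $t\to0$. We obtain $f(x')-|Jx'-\xi|^2\ge\alpha$, so $\varphi(\xi)\ge\alpha$. Finally, $\varphi(\eta)\le\lim\{f(x_k)-|Jx_k-\eta|^2\}=\alpha-|\xi-\eta|^2$. ∎

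For regular $M$ and $\eta\in H$ we shall often use the objective

$$y_0=-2J^*\eta,\qquad f(x)=|Jx-\eta|^2-|\eta|^2 . \tag{3}$$

Here $\alpha$ is finite, and $\xi=\eta$ if $\eta\in\overline{J(C)}$. By (1), if $(u,w)$ is dual feasible for (3), then $(Jx|Ju-\eta)$ is bounded below on $C$.

We also need an elementary consequence of convexity. Let $p,q$ be seminorms on $X$, let $\bar x\in C$ and $r>0$. Then

$$q\text{ bounded on }\{x\in C;\ p(x-\bar x)\le r\}\ \Longrightarrow\ q\le\gamma(1+p)\text{ on }C\text{ for some }\gamma . \tag{4}$$

To see this, apply the bound to $\bar x+\theta(x-\bar x)$ with $\theta=r/(r+p(x-\bar x))$.

**THEOREM 1.** *Let $G$ be closed.*

(i) *If $\alpha$ is finite, strong duality holds if and only if $\xi\in J(X)$. In that case every $u$ with $Ju=\xi$ is the first component of a dual solution.*

(ii) *Let $M$ be regular. Strong duality holds for every $y_0$ with $\alpha$ finite if and only if $\overline{J(C)}\subset J(X)$.*

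(iii) *If $X$ is a reflexive Banach space and $Y$ its dual, the condition in* (ii) *holds if and only if there is $\gamma$ such that*

$$\operatorname{dist}(x,\ker M)\le\gamma\,(1+\langle x,Mx\rangle^{1/2})\quad\text{for all }x\in C. \tag{5}$$

**PROOF.** By Lemma 1, $\varphi(Ju)=\alpha$ exactly when $Ju=\xi$. So (i) follows from (1) and its case of equality. Sufficiency in (ii) follows from (i), since $\xi\in\overline{J(C)}$. For necessity, apply (i) to (3) with $\eta\in\overline{J(C)}$.

For (iii), assume (5) and let $x_k\in C$, $Jx_k\to\eta$. There is a bounded sequence $\{u_k\}$ with $Ju_k=Jx_k$, and a weak cluster point $u$ of it satisfies $Ju=\eta$.

Conversely, assume $\overline{J(C)}\subset J(X)$, and let $U$ be the closed unit ball of $X$. The sets $J(nU)$ are weakly compact and cover $\overline{J(C)}$. By Baire's theorem there are $n$, $\bar x\in C$ and $r>0$ such that $Jx\in J(nU)$ whenever $x\in C$ and $|J(x-\bar x)|\le r$. For these $x$ we have $\operatorname{dist}(x,\ker M)\le n$, and (4) gives (5). ∎

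**REMARK.** If $x_0$ solves the primal program, then $\xi=Jx_0$, and (i) reduces to Theorem 1 of [15].

When $\xi\notin J(X)$, we must approximate $\xi$ by points $Ju$. Density does not suffice, since $\varphi$ can be $-\infty$ arbitrarily close to $\xi$. The next lemma controls the direction of the error. Its last step is the iteration from the proof of the open mapping theorem; compare S. M. Robinson [17].

**LEMMA 2.** *Let $S\subset X$ be nonempty and convex. Let $X_0$ be a linear subspace of $X$ carrying a Fréchet topology for which $J|_{X_0}$ is continuous. Assume:*

$(*)$ *if $x_k\in S$ and $\{\langle u,Mx_k\rangle\}$ is bounded for each $u\in X_0$, then $\{Jx_k\}$ is bounded.*

*Then for every $\eta\in H$ and $\varepsilon>0$ there is $u\in X$ such that*

$$|Ju-\eta|\le\varepsilon\quad\text{and}\quad(Jx|Ju-\eta)\ge-\varepsilon\ \text{ for all }x\in S. \tag{6}$$

**PROOF.** Fix $\bar x\in S$. The set $S-\bar x$ also satisfies $(*)$, and (6) for $S-\bar x$ with $\varepsilon/(1+|J\bar x|)$ in place of $\varepsilon$ implies (6) for $S$. So we may suppose $0\in S$. Let $B_H$ be the closed unit ball of $H$, and put

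$$V=\{\zeta\in B_H;\ (Jx|\zeta)\ge-1\text{ for all }x\in S\}.$$

This is a bounded closed convex set containing $0$.

Let $U$ be an absolutely convex neighborhood of $0$ in $X_0$. We claim that the closure of $J(U)-V$ is a neighborhood of $0$ in $H$. Otherwise there are points $\zeta_k\to0$ outside this closure. By separation there are $\kappa_k\in H$ with

$$(\kappa_k|\zeta_k)>1,\qquad(\kappa_k|\zeta)\le1\quad\text{for }\zeta\in J(U)-V .$$

Then $|\kappa_k|\to\infty$, $|(\kappa_k|Ju)|\le1$ for $u\in U$, and $(\kappa_k|\zeta)\le1$ for $\zeta\in-V$. Now $-V$ is the one-sided polar of $J(S)\cup B_H$. By the bipolar theorem, $\kappa_k$ lies in the closed convex hull of this union, and hence in the closure of $J(S)+B_H$. Choose $x_k\in S$ with $|Jx_k-\kappa_k|\le2$. Then $|Jx_k|\to\infty$, while $|\langle u,Mx_k\rangle|\le1+2|Ju|$ for $u\in U$. Since $U$ is absorbing in $X_0$, this contradicts $(*)$. The claim is proved.

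Let $U_1\supset U_2\supset\cdots$ be a base of absolutely convex neighborhoods of $0$ in $X_0$. Choose positive $\delta_j\to0$ such that $\delta_jB_H$ lies in the closure of $\varepsilon2^{-j}(J(U_j)-V)$. Choose $u_0\in X$ so that $r_0=\eta-Ju_0$ has norm at most $\delta_1$. Then choose successively $u_j\in U_j$ and $v_j\in V$ so that

$$r_j=r_{j-1}-\varepsilon2^{-j}(Ju_j-v_j)$$

has norm at most $\delta_{j+1}$. The series $\sum_{j\ge1}2^{-j}u_j$ converges in $X_0$, and $v=\sum_{j\ge1}2^{-j}v_j$ belongs to $V$. For $u=u_0+\varepsilon\sum_{j\ge1}2^{-j}u_j$ we get $Ju-\eta=\varepsilon v$, which gives (6). ∎

Suppose that $\alpha$ is finite and that (6) holds with $S=C$ and $\eta=\xi$. Then

$$\varphi(Ju)\ge\varphi(\xi)+|\xi|^2-2\varepsilon-(|\xi|+\varepsilon)^2,$$

and the right side tends to $\alpha$ as $\varepsilon\to0$. If $\alpha=-\infty$, then $\alpha=\beta$ trivially. By (2) we conclude:

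$$\text{if }G\text{ is closed and Lemma 2 applies to }S=C,\text{ then }\alpha=\beta\text{ for every }y_0 . \tag{7}$$

We call $(X,Y)$ a *Fréchet pair* if $X$ is a Fréchet space and $Y$ is a strongly closed separating subspace of its dual. Examples are a Banach space paired with its dual, and a dual Banach space paired with its predual.

In a Fréchet pair every $M$ is regular. Indeed, $|Jx|=\sup\{\langle x,Mu\rangle;\ |Ju|\le1\}$ is a lower semicontinuous seminorm on a barrelled space, hence continuous. If $Ju_k\to\eta$, then $Mu_k$ converges to $(J\,\cdot\,|\eta)$ uniformly on bounded sets, so this functional lies in $Y$.

**THEOREM 2.** *Let $(X,Y)$ be a Fréchet pair, let $G$ be closed and let $M$ be given. The following are equivalent.*

(a) *$\alpha=\beta$ for every $y_0\in Y$.*

(b) *The dual program is feasible for every $y_0$ with $\alpha$ finite.*

(c) *If $x_k\in C$ and $\{Mx_k\}$ is $w(Y,X)$-bounded, then $\{\langle x_k,Mx_k\rangle\}$ is bounded.*

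*If $X$ is a Banach space, they are also equivalent to the existence of $\gamma$ such that*

$$\langle x,Mx\rangle^{1/2}\le\gamma\,(1+\|Mx\|)\quad\text{for all }x\in C. \tag{8}$$

**PROOF.** Clearly (a) implies (b). Assume (b), and let $\{x_k\}$ be as in (c). Given $\eta\in H$, apply (b) to the objective (3). We find $u$ such that $\langle u,Mx_k\rangle-(Jx_k|\eta)$ is bounded below. Hence $(Jx_k|\eta)$ is bounded above. As $\eta$ is arbitrary, $\{Jx_k\}$ is bounded by the uniform boundedness principle. This proves (c).

Condition (c) is $(*)$ with $S=C$ and $X_0=X$, so it implies (a) by (7). In a Banach space, (c) implies (8) by (4), and (8) implies (c) by uniform boundedness. ∎

We now let $M$ vary. We use the selection principle of Kadec and Pełczyński [1, Theorem 1.5.6]: *a bounded subset of a Banach space whose norm closure omits $0$ contains a basic sequence, unless its weak closure is weakly compact and omits $0$.*

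**LEMMA 3.** *Let $\{s_k\}$ be a sequence of nonzero vectors in a Banach space $E$. Suppose that $\|s_k\|\to\infty$ and that $e_k=s_k/\|s_k\|$ has no norm convergent subsequence. Then some bounded linear map $L:E\to\ell^2$ carries $\{s_k\}$ onto a dense set.*

**PROOF.** If $\{e_k\}$ is not relatively weakly compact, it contains a basic sequence. Otherwise we may suppose that $e_k\to e$ weakly. The images of the $e_k$ in $E/\mathbb Re$ then tend weakly to $0$. Their norms are bounded away from $0$ for large $k$, since otherwise $\{e_k\}$ would have a norm convergent subsequence. So these images contain a basic sequence.

The coefficient functionals of a basic sequence that is bounded away from $0$ are uniformly bounded. In either case, therefore, after selecting and relabelling, the Hahn–Banach theorem gives a bounded sequence $\{\lambda_j\}$ in the dual of $E$ with $\lambda_j(e_k)=\delta_{jk}$.

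Let $\{d_k\}$ be dense in $\ell^2$. After a further selection we have $\|s_k\|\ge2^k\|d_k\|$. Then $Lx=\sum_k\lambda_k(x)d_k/\|s_k\|$ defines a bounded map, and $Ls_k=d_k$. ∎

**LEMMA 4.** *If $S\subset X$ is slim and $M$ is regular, then $(*)$ holds for some finite dimensional subspace $X_0$.*

**PROOF.** Suppose not. We choose $x_k\in S$ with $|Jx_k|\ge k$ such that the unit vectors $e_k=Jx_k/|Jx_k|$ satisfy $(e_i|e_k)\le1/2$ for $i<k$.

Given $x_1,\dots,x_{k-1}$, let $X_0$ be their span. Since $(*)$ fails, there is a sequence in $S$ along which $|Jx|$ is unbounded while $(Jx_i|Jx)$ is bounded for each $i<k$. A term with $|Jx|$ large enough serves as $x_k$.

Now $|e_i-e_k|\ge1$ for $i\ne k$. Lemma 3 gives a bounded $L:H\to\ell^2$ with $LJ(S)$ dense. Since $LJ$ is $s(X,Y)$-continuous, $S$ is not slim. ∎

By a *cap* of $C$ we mean a set $C_y=\{x\in C;\ \langle x,y\rangle\le h(y)+1\}$, where $y\ne0$ and $h(y)$ is finite.

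**THEOREM 3.** *Let $X,Y$ be arbitrary paired spaces and let $G$ be closed.*

(i) *$\alpha=\beta$ for every regular $M$ and every $y_0$ if and only if $C$ is slim. If $C$ is not slim, then for some regular $M$ and some $y_0$ the value $\alpha$ is finite and the dual program is infeasible.*

(ii) *$\alpha=\beta$ for all regular $M$ and all $y_0$ for which the dual program is feasible if and only if every cap of $C$ is slim.*

**PROOF.** (i) Sufficiency follows from Lemma 4 and (7).

Suppose that $L:X\to\ell^2$ is linear and $s(X,Y)$-continuous, and that $L(C)$ is dense. Composing $L$ with the diagonal operator with entries $1/k$, we keep these properties and obtain $L(X)\ne\ell^2$. Take $M=L^*L$, $\eta\notin L(X)$ and the objective (3). If $(u,w)$ were dual feasible, the functional $(\,\cdot\,|Lu-\eta)$ would be bounded below on the dense set $L(C)$. This would force $Lu=\eta$, which is impossible.

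(ii) *Sufficiency.* Let $(u_1,w_1)$ be dual feasible. Then $\alpha$ and $\varphi(Ju_1)$ are finite. If $\xi=Ju_1$, Theorem 1 applies. Otherwise put $\eta_t=(1-t)\xi+tJu_1$ for $0<t<1$. By concavity and Lemma 1, $\varphi(\eta_t)$ is finite and tends to $\alpha$ as $t\to0$. Since $J^*$ is injective, $y_0+2J^*\eta_t$ vanishes for at most one $t$. It is therefore enough to prove $\beta\ge\varphi(\eta)$ whenever $\varphi(\eta)$ is finite and $y=y_0+2J^*\eta\ne0$.

For such $\eta$, the number $h(y)=\varphi(\eta)+|\eta|^2$ is finite, and $C_y$ is slim. Fix $x_1\in C$ with $\langle x_1,y\rangle\le h(y)+1/2$, and let $0<\varepsilon<1/(4+4|Jx_1|)$. By Lemmas 4 and 2 there is $u$ satisfying (6) with $S=C_y$. The linear function

$$l(x)=\langle x,y_0+2Mu\rangle=\langle x,y\rangle+2(Jx|Ju-\eta)$$

is at least $h(y)-2\varepsilon$ on $C_y$. If $x\in C\setminus C_y$, the segment from $x_1$ to $x$ contains a point $x_2$ with $\langle x_2,y\rangle=h(y)+1$, and

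$$l(x_2)-l(x_1)\ge\tfrac12-2\varepsilon-2\varepsilon|Jx_1|>0 .$$

Thus $l(x)\ge l(x_2)\ge h(y)-2\varepsilon$ as well. By (2),

$$\beta\ge\varphi(Ju)\ge h(y)-2\varepsilon-(|\eta|+\varepsilon)^2 .$$

Letting $\varepsilon\to0$ gives $\beta\ge\varphi(\eta)$.

*Necessity.* Let $C_y$ be a cap that is not slim, and choose $L$ with $L(C_y)$ dense. As in (i), we may suppose that there is $v\in\ell^2\setminus L(X)$. Put $L_1x=Lx+\langle x,y\rangle v$. Then

$$L_1x=0\ \Longrightarrow\ \langle x,y\rangle=0. \tag{9}$$

The set $L_1(C_y)$ is also dense. Indeed, for $0<\delta<1$ choose $\bar x\in C$ with $\langle\bar x,y\rangle\le h(y)+\delta$. The subset $(1-\delta)\bar x+\delta C_y$ of $C_y$ has a dense image under $L$. On this subset $L_1x$ differs from $Lx+h(y)v$ by at most $2\delta\|v\|$, and $\delta$ is arbitrary.

Since $y\neq0$, there is $x_1\in X$ with $\langle x_1,y\rangle=h(y)-1$. Put

$$Mx=L_1^*L_1x+\langle x,y\rangle y,\qquad y_0=-2Mx_1,\qquad\mu=\langle x_1,Mx_1\rangle .$$

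Then $M$ is regular, and on $C$ we have $f(x)\ge\langle x-x_1,y\rangle^2-\mu\ge1-\mu$. The pair $(x_1,0)$ is dual feasible with value $-\mu$.

Let $(u,w)$ be any dual feasible pair. By (1), $\langle x,M(u-x_1)\rangle$ is bounded below on $C$. Since $\langle x,y\rangle$ is bounded on $C_y$, the function $(L_1x|L_1(u-x_1))$ is bounded below on $C_y$. By density $L_1(u-x_1)=0$, and (9) gives $Mu=Mx_1$. Now (1) yields $g(u,w)\le h(0)-\mu=-\mu$. Hence $\beta=-\mu\le\alpha-1$. ∎

**REMARK.** Theorems 2 and 3 use the closedness of $G$ only through (2). Formula (2) already holds if $\alpha=\beta$ for $M=0$ and every $y_0$. So, with no hypothesis on $G$, the regular quadratic objectives are all free of gaps if and only if the linear objectives are all free of gaps and $C$ is slim.

For the next theorem we use A. Grothendieck's criterion [8]: *a bounded subset of a Banach space that is not relatively weakly compact contains a sequence $\{x_k\}$ such that, for some sequence $\{y_j\}$ in the dual unit ball, the two iterated limits of $\langle x_k,y_j\rangle$ exist and differ.*

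**THEOREM 4.** *Let $X$ be a Banach space and $Y$ its dual. Strong duality holds for all $M$ and $y_0$ with $\alpha$ finite if and only if the following three conditions hold.*

(a) *$G$ is closed.*

(b) *$C$ is slim.*

(c) *For each closed subspace $N$, the bounded subsets of the image of $C$ in $X/N$ are relatively weakly compact.*

*If $X$ is reflexive,* (c) *holds automatically.*

**PROOF.** Assume (a), (b) and (c), and let $\alpha$ be finite. Let $\pi$ be the quotient map onto $X/\ker M$, and write $J=\tilde J\pi$ with $\tilde J$ bounded and injective. Take a minimizing sequence $\{x_k\}$, so that $Jx_k\to\xi$.

Suppose that $\|\pi x_k\|\to\infty$ along a subsequence. By (b) and Lemma 3, $\pi x_k/\|\pi x_k\|$ converges along a further subsequence to a unit vector $d$. Since $\{Jx_k\}$ is bounded, $\tilde Jd=0$, a contradiction. So $\{\pi x_k\}$ is bounded, and by (c) it has a weak cluster point $\pi u$. Then $Ju=\xi$, and Theorem 1 (i) gives strong duality.

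Conversely, assume strong duality whenever $\alpha$ is finite. The case $M=0$ shows that

$$G=\{(y,r);\ \langle x,y\rangle+r\ge0\text{ for all }x\in C\},$$

which is closed. (This step is known; compare [3], [10].) Theorem 3 (i) now gives (b).

If (c) fails for some $N$, there are $x_k\in C$, bounded modulo $N$, and $y_1,y_2,\dots$ in the unit ball of $N^\perp$, such that

$$\sigma=\lim_j\lim_k\langle x_k,y_j\rangle\ \ne\ \tau=\lim_k\lim_j\langle x_k,y_j\rangle .$$

Let $y_\infty$ be a $w(Y,X)$-cluster point of $\{y_j\}$. Then $\langle x_k,y_\infty\rangle\to\tau$. Put

$$Lx=(\langle x,y_\infty\rangle,\ 2^{-1}\langle x,y_1\rangle,\ 2^{-2}\langle x,y_2\rangle,\ \dots),\qquad M=L^*L .$$

The sequence $\{Lx_k\}$ converges in $\ell^2$ by dominated convergence. By Theorem 1 (ii), its limit is $Lu$ for some $u\in X$. The first coordinate gives $\langle u,y_\infty\rangle=\tau$. The other coordinates give $\langle u,y_j\rangle\to\sigma$, whence $\langle u,y_\infty\rangle=\sigma$. This is a contradiction. ∎

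**REMARK.** Every nonempty weakly closed convex set $C$ occurs as a feasible set with $G$ closed. Take $P=X$, $Z=X\times\mathbb R$, $W=Y\times\mathbb R$, $Ax=(x,0)$ and $z_0=(0,-1)$, and let $Q$ be the closed cone generated by $C\times\{1\}$. Then $G=Q^+$. The theorems therefore apply to the closed convex sets in the following examples.

1. Every subset of the sum of a bounded set and a finite dimensional subspace is slim.
2. There are other slim sets. Let $C\subset\ell^2$ be the closed convex hull of the curve $x(t)=(2^{-k}t^{1/k})_{k\ge1}$, $t\ge1$. If $y_j$ is the first nonzero coordinate of $y$, then $\langle x(t),y\rangle=2^{-j}y_jt^{1/j}+O(t^{1/(j+1)})$. Every continuous functional is thus bounded on one side on $C$, so $C$ is slim. No nonzero functional is bounded on both sides, so $C$ is not of the first type.
3. The paraboloid $\{(x,r)\in\ell^2\times\mathbb R;\ r\ge\|x\|^2\}$ is not slim, but its caps are bounded. It admits an infinite gap and no finite positive gap.

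## § 3. Application to continuous quadratic programs

Continuous programs with quadratic or other nonlinear objectives were studied by M. A. Hanson [9], R. C. Grinold [7] and Murakami [15]. For the strictly convex case see also R. Andreani, P. S. Gonçalves and G. N. Silva [2]. We treat the problem of [15] in $L^2$, where the quadratic term may be singular.

Let $0<T<\infty$. Let $B(t)$ and $K(t,s)$ be bounded measurable $n\times m$ matrices, and let $D(t)$ be a bounded measurable symmetric positive semidefinite $n\times n$ matrix. Take $X=Y=L^2_n[0,T]$ and $Z=W=L^2_m[0,T]$, with their nonnegative cones as $P$ and $Q$. Take $y_0=c\in L^2_n$, $z_0=a\in L^2_m$, and

$$Mx(t)=D(t)x(t),\qquad Ax(t)=x(t)B(t)-\int_t^Tx(s)K(s,t)\,ds .$$

The two programs are

$$\text{Minimize }\int_0^T(xDx+xc)\,dt\quad\text{subject to } x\ge0,\ \ x(t)B(t)\ge a(t)+\int_t^Tx(s)K(s,t)\,ds,$$

$$\text{Maximize }\int_0^T(aw-uDu)\,dt\quad\text{subject to } w\ge0,\ \ B(t)w(t)\le c(t)+2D(t)u(t)+\int_0^tK(t,s)w(s)\,ds .$$

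Inequalities are understood componentwise and almost everywhere. We assume:

(H. 1) *There is a bounded measurable $n$ vector $p(t)\ge0$ with $p(t)B(t)\ge\mathbf 1=(1,\dots,1)$.*

(H. 2) *Either $B\ge0$ throughout, or $K\ge0$ throughout.*

Both follow from conditions (N. 1) and (N. 2) of [15]. Those require $c$, $K$ and $B$ all to be nonnegative, the nonzero entries of $B$ to be bounded away from $0$, and each column of $B(t)$ to be nonzero.

Put

$$\Gamma(t)=\{v\in\mathbb R^n;\ v\ge0,\ vB(t)\ge0\}.$$

This is the whole nonnegative orthant when $B\ge0$. Let $\Pi(t)$ be the orthogonal projection onto the range of $D(t)$. It is measurable, being the limit of $D(t)(D(t)+\varepsilon I)^{-1}$ as $\varepsilon\downarrow0$.

**THEOREM 5.** *Assume* (H. 1) *and* (H. 2).

(i) *$\alpha=\beta$ for every $c\in L^2_n$ if and only if there is $\gamma$ such that, for almost every $t$,*

$$vD(t)v\le\gamma\,|D(t)v|^2\quad\text{for all }v\in\Gamma(t).$$

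(ii) *Strong duality holds for every $c\in L^2_n$ with $\alpha$ finite if and only if there is $\gamma$ such that, for almost every $t$,*

$$|\Pi(t)v|^2\le\gamma\,vD(t)v\quad\text{for all }v\in\Gamma(t).$$

**PROOF.** We first check that $C\ne\emptyset$ and that $G$ is closed. The argument is of the Gronwall type used by N. Levinson [12]; compare also [16].

Let $\kappa$ bound the absolute values of the components of $p(s)K(s,t)$. Given $z\in L^2_m$, put

$$r(t)=\max_j|z_j(t)|,\qquad\rho(t)=r(t)+\kappa\int_t^Te^{\kappa(s-t)}r(s)\,ds .$$

Then $\rho(t)=r(t)+\kappa\int_t^T\rho(s)\,ds$. Hence $x=\rho p$ satisfies

$$x\ge0,\qquad Ax\ge z,\qquad\|x\|\le\gamma_0\|z\|, \tag{10}$$

with $\gamma_0$ independent of $z$. Taking $z=a$ shows that $C\ne\emptyset$.

Let $(y_k,s_k)\in G$ converge in norm to $(y,s)$. There are $w_k\ge0$ with $y_k\ge A^*w_k$ and $s_k+\langle a,w_k\rangle\ge0$. If $x_k$ satisfies (10) for $z=w_k$, then

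$$\|w_k\|^2\le\langle Ax_k,w_k\rangle\le\langle x_k,y_k\rangle\le\gamma_0\|w_k\|\,\|y_k\| .$$

So $\{w_k\}$ is bounded, and passing to a weakly convergent subsequence shows that $(y,s)\in G$. Being convex and norm closed, $G$ is weakly closed.

By Theorems 2 and 1, the duality properties in (i) and (ii) are now equivalent to (8) and (5) respectively. Since $\operatorname{dist}(x,\ker M)=\|\Pi x\|$, both estimates have the form

$$\|R_1x\|\le\gamma(1+\|R_2x\|)\quad\text{for }x\in C, \tag{11}$$

where $(R_1,R_2)$ is $(D^{1/2},D)$ in (i) and $(\Pi,D^{1/2})$ in (ii). It remains to show that (11) holds for some $\gamma$ if and only if, for some $\gamma'$ and almost every $t$,

$$|R_1(t)v|\le\gamma'|R_2(t)v|\quad\text{for }v\in\Gamma(t). \tag{12}$$

Assume (12), and put $x^0(t)=\max_j|a_j(t)|\,p(t)$. Let $x\in C$. By (H. 2), either $xB\ge0$ or $xB\ge a$. In both cases $x(t)+x^0(t)\in\Gamma(t)$ almost everywhere. Thus $\|R_1(x+x^0)\|\le\gamma'\|R_2(x+x^0)\|$, and (11) follows.

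Assume (11). Fix a vector $v\ge0$ and $\varepsilon>0$, and put

$$F=\{t;\ vB(t)\ge0,\ \ |R_1(t)v|\ge2\gamma|R_2(t)v|+\varepsilon\}.$$

Suppose that $F$ has positive measure. Let $\kappa_v$ bound the absolute values of the components of $vK(s,t)$. By (10) there is $\bar x\ge0$ with $A\bar x\ge a+\kappa_v\mathbf 1$.

For $E\subset F$ of measure $|E|>0$, put $x_E=|E|^{-1}\chi_Ev$. Then $Ax_E\ge-\kappa_v\mathbf 1$, so $\bar x+x_E\in C$. By (11), $\|R_1x_E\|-\gamma\|R_2x_E\|$ is bounded above independently of $E$. But the definition of $F$ gives

$$\|R_1x_E\|-\gamma\|R_2x_E\|\ge\tfrac12\|R_1x_E\|\ge\tfrac12\varepsilon|E|^{-1/2},$$

and $|E|$ can be arbitrarily small. Hence $F$ is a null set.

Letting $v$ and $\varepsilon$ run through rational values, we obtain (12) with $\gamma'=2\gamma$ for almost every $t$ and all rational $v\in\Gamma(t)$. By (H. 1), the convex cone $\Gamma(t)$ has interior points, so its rational points are dense in it. This proves (12). ∎

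**COROLLARY.** *Let $T=1$, $n=2$ and $B\ge0$, assume* (H. 1), *and let*

$$D(t)=\begin{pmatrix}1&t\\ t&2t^2\end{pmatrix}.$$

*Then $\alpha=\beta$ for every $c\in L^2_2$. For some $c$ the common value is finite and neither program has a solution.*

**PROOF.** For $v\ge0$,

$$vD(t)v=(v_1+tv_2)^2+t^2v_2^2\le2(v_1+tv_2)^2\le2|D(t)v|^2,$$

so the condition in (i) holds. For $t>0$ we have $\Pi(t)=I$, and $v=(0,1)$ violates the condition in (ii) near $t=0$. Hence for some $c$ the value is finite and the dual has no solution. By Theorem 1, the primal has none either. ∎

**REMARK.** Theorem 3 of [15] asserts, for bounded data and bounded variables, that (N. 1) and (N. 2) imply solvability of both programs and equality of their values, with no further condition on $D$. This is not correct as stated. Take $T=1$, $n=2$, $m=1$, $a=1$, $c=0$ and

$$B=\begin{pmatrix}1\\0\end{pmatrix},\qquad K=\begin{pmatrix}0\\1\end{pmatrix},\qquad D(t)=\sqrt t\begin{pmatrix}1&-t\\-t&t^2\end{pmatrix}.$$

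Both (N. 1) and (N. 2) hold, and $x=(1,0)$ is feasible. Integrating the constraint $x_1(t)\ge1+\int_t^1x_2(s)\,ds$ gives $\int_0^1(x_1-tx_2)\,dt\ge1$. By the Schwarz inequality, every feasible $x$ satisfies

$$1\le f(x)\int_0^1t^{-1/2}dt=2f(x).$$

Let $(u,w)$ be dual feasible, and put $q(t)=2\sqrt t\,(u_1-tu_2)$ and $\omega(t)=\int_0^tw(s)\,ds$. The dual constraints read $0\le w\le q$ and $tq\le\omega$. Thus $t\omega'\le\omega$, so $\omega(t)/t$ is nonincreasing on $(0,1]$. On the other hand,

$$0\le\frac{\omega(t)}t\le\sqrt2\left(\int_0^t(u_1(s)-su_2(s))^2ds\right)^{1/2}\longrightarrow0\quad(t\to0).$$

Hence $\omega=0$, $w=0$ and $g(u,w)\le0$, with equality at $(u,w)=(0,0)$. So the gap is at least $1/2$, whether the variables are taken bounded or square integrable. The step of [15] that fails here is the choice of a minimizing sequence bounded in $L^2$. Theorem 1 of [15] is not affected.
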